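# Azadkia–Chatterjee's independence test needs no condition on the nearest neighbor graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hörmann and Strenger proved that the self-normalized Azadkia–Chatterjee coefficient is asymptotically normal under independence if the nearest neighbor graph of the covariates has maximal degree $o_P(n^{1/4})$. We show that the resulting one-sided test needs no such condition. At every level $\alpha\le 0.05$ its size is at most $\alpha+o(1)$, uniformly over all metric spaces and all covariate distributions. This holds although the central limit theorem can fail. For every covariance operator of infinite rank we construct random curves with almost linear maximal degree and a non-normal limit. We approximate the null distribution for arbitrary graphs and prove that, beyond $1.64$, the upper tail of the approximating law lies below the Gaussian tail. At level $0.1$ the corresponding statement is false.

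## 1 Introduction

Let $Y$ be a real response with continuous distribution function $F$, let $X$ be a covariate, and put $G_X(t)=P(Y\ge t\mid X)$. The coefficient
$$T(X,Y)=6\int \operatorname{Var}(G_X(t))\,dF(t)$$
vanishes exactly when $X$ and $Y$ are independent, and equals one exactly when $Y$ is a function of $X$. For scalar $X$ it was studied by Dette et al. (2013) and Chatterjee (2021). Azadkia and Chatterjee (2021) estimate it from the ranks of the responses and the nearest neighbor graph of the covariates.

For Euclidean covariates the estimator is well understood. Shi et al. (2024) obtain its normal limit under independence, and Han and Huang (2022) treat data on manifolds. Lin and Han (2022) allow dependence, and Gao et al. (2026) study the conditional version. In these settings the maximal degree $L_n$ of the graph is bounded. Deb et al. (2020) work in general spaces but restrict the degrees to polylogarithmic growth.

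The closest work is Hörmann and Strenger (2026), henceforth HS. They show that $L_n$ can grow polynomially for functional data. Under the assumption $L_n=o_P(n^{1/4})$ they prove a self-normalized central limit theorem and derive an independence test. They verify the assumption for curves with independent principal component scores and exponentially decaying eigenvalues. For related permutation statistics, conditions that allow large degrees are given by Pham et al. (1989) and Zhu and Chen (2021). All these papers justify normal critical values through a central limit theorem, and therefore have to exclude some graphs.

Our main result, Theorem 3, shows that at the usual levels no graph has to be excluded. Vertices of large degree, which we call hubs, can destroy asymptotic normality. Their contribution is skewed to the left, however, and cannot push the asymptotic size above a nominal level of 5% or less.

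This rests on a Gaussian tail comparison with constant one for weighted sums of squared uniform variables (Theorem 4). Over the whole half-line, the sharp constants in such comparisons are about $3.18$ for Rademacher sums (Bentkus and Dzindzalieta, 2015) and about $1.345$ for sums of uniforms (He et al., 2023). The latter authors conjecture that the constant one suffices for uniforms beyond a threshold. Our proof borrows the induction of Bobkov et al. (2001) and the use of Hölder's inequality on a Fourier integral from Ball (1986). We add an exponential tilt that is chosen jointly with the Hölder exponents.

Section 2 recalls the test, Section 3 states our results, and Section 4 illustrates them. The proofs are in Section 5.

## 2 The estimator and the test

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $X$ takes values in a separable metric space $(H,d)$. Throughout, $F$ is continuous. Let $N(i)\neq i$ be the index of the nearest neighbor of $X_i$, with ties broken uniformly at random. The arrows $i\to N(i)$ form the graph $\mathcal G_n$. We write
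$$L_{i,n}=|\{j:N(j)=i\}|,\qquad L_n=\max_i L_{i,n},\qquad f_n=|\{i:N(N(i))=i\}|.$$
With $F_n$ the empirical distribution function of the responses, the estimator is
$$\widehat T_n=6\widehat Q_n-2,\qquad \widehat Q_n=\frac1n\sum_{i=1}^n\min\{F_n(Y_i),F_n(Y_{N(i)})\}.$$

Let $\mathcal H_0$ be the hypothesis that $X$ and $Y$ are independent. Let $W_n$ be the conditional variance of $\sqrt n\,\widehat Q_n$ given $\mathcal G_n$, computed under $\mathcal H_0$. It is a function of the graph, for which HS give a closed formula. Their test rejects $\mathcal H_0$ when
$$\mathcal I_n:=\sqrt{\frac{n}{36W_n}}\;\widehat T_n>z_{1-\alpha},$$
where $z_{1-\alpha}$ is the standard normal quantile.

We need the following conditions of HS for the power of the test, but not for its level.

**Assumption 1.** (a) If $X'$ is an independent copy of $X$, the law of $d(X,X')$ has no atoms. (b) For $P_Y$-almost every $t$, the map $x\mapsto G_x(t)$ is continuous at $P_X$-almost every point.

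We use two of their results. Under Assumption 1, $\widehat T_n\to T(X,Y)$ in probability (HS, Theorem 1). Under part (a), $P(N(1)=N(2))\to0$ (HS, Lemma 3), which gives
$$E\sum_iL_{i,n}^2=n+n(n-1)P(N(1)=N(2))=o(n^2).\tag{1}$$

## 3 Main results

For eigenvalues of order $k^{-a}$, Theorem 2 of HS provides samples with $L_n$ at least $n^{1/(2a-1)}$, up to a slowly varying factor. On the other hand, (1) gives $L_n=o_P(n)$. Our first result shows that this last bound cannot be improved, however fast the eigenvalues decay.

**Theorem 1.** *Let $\Sigma$ be a covariance operator of infinite rank on $L^2([0,1])$, let $0<\varepsilon_n\to0$, and let $\nu_1,\dots,\nu_m$ be positive integers. There are a centered $X$ with covariance $\Sigma$, satisfying Assumption 1(a), and numbers $\Theta_n$ with*
$$\Theta_n/(n\varepsilon_n)\to\infty,\qquad \liminf_n\Theta_n/n^{3/4}>0,$$
*such that the following holds. There are $m$ vertices of $\mathcal G_n$ with in-degrees $\nu_j\Theta_n(1+o_P(1))$, $1\le j\le m$, and the largest of the remaining in-degrees is $O_P(\log n)$.*

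We next describe the null distribution for an arbitrary graph. Let $V_1,V_2,\dots$ be uniform on $[0,1]$ and let $Z$ be standard normal, all independent. The variables
$$\xi_i=\tfrac{\sqrt5}{2}\,(1-3V_i^2)$$
have mean zero and variance one. For a finite vector $c$ with $c_i\ge0$ and $\sum c_i^2\le1$, define
$$S_c=\sum_ic_i\xi_i+\Big(1-\sum_ic_i^2\Big)^{1/2}Z .$$
The graph determines such a vector $c(\mathcal G_n)$ through
$$c_i(\mathcal G_n)=\frac{L_{i,n}-1}{\sqrt{D_n}}\,1\{L_{i,n}>n^{1/5}\},\qquad D_n=\sum_i(L_{i,n}-1)^2+\frac{n+f_n}2 .$$
Below, $d_W$ is the Wasserstein distance of order one, and $C$ and $n_0$ are absolute constants.

**Theorem 2.** *Under $\mathcal H_0$, for $n\ge n_0$ and conditionally on any value of $\mathcal G_n$,*
$$d_W\big(\mathcal I_n,\,S_{c(\mathcal G_n)}\big)\le Cn^{-1/10}.$$

**Corollary 1.** *Under $\mathcal H_0$, $\mathcal I_n$ converges in distribution to $N(0,1)$ if and only if $L_n^2/\sum_iL_{i,n}^2\to0$ in probability. In particular, $L_n=o_P(n^{1/2})$ suffices. For the covariate of Theorem 1, $\mathcal I_n$ converges in distribution to $\sum_j\nu_j\xi_j/(\sum_j\nu_j^2)^{1/2}$.*

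**Remark 1.** Negligibility conditions like the one in Corollary 1 are familiar for permutation statistics; compare conditions C.3 and C.4 of Zhu and Chen (2021). Separating the vertices of high degree is also the approach of Bhattacharya et al. (2022) to quadratic forms. For us, the purpose of Theorem 2 is to cover the graphs for which normality fails.

We now state the main result.

**Theorem 3.**

*(i) Let $0<\alpha\le0.05$. Under $\mathcal H_0$, for every space $(H,d)$, every law of $X$ and all $n\ge n_0$,*
$$P(\mathcal I_n>z_{1-\alpha}\mid\mathcal G_n)\le\alpha+Cn^{-1/20}.$$

*(ii) If Assumption 1 holds and $X$ and $Y$ are dependent, then $\mathcal I_n\to\infty$ in probability.*

*(iii) Part (i) fails for $\alpha=0.1$. For every covariance operator of infinite rank there is an $X$ with this covariance such that $\lim_nP(\mathcal I_n>z_{0.9})>0.102$ under $\mathcal H_0$.*

The degree assumption of HS can thus be dropped both for the level of the test and for its consistency. The statistic and the critical value stay the same. Part (i) comes from the following inequality, in which $\bar\Phi(t)=P(Z>t)$.

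**Theorem 4.** *For every finite vector $c$ with $c_i\ge 0$ and $\sum c_i^2\le1$,*
$$P(S_c>t)\le\bar\Phi(t)\qquad\text{for all } t\ge1.64 .$$

**Remark 2.** We have not optimized the exponents in Theorems 2 and 3. Nor do we determine the exact level between $0.05$ and $0.1$ at which part (i) stops being true.

## 4 An illustration

Take $\nu_1=\dots=\nu_m=1$ in Theorem 1, so that the graph has $m$ hubs of equal size. By Corollary 1, the limiting rejection probability under $\mathcal H_0$ is
$$P(V_1^2+\dots+V_m^2<s),\qquad s=m/3-2z_{1-\alpha}\sqrt{m/45}.$$
For $0\le s\le1$ this equals $(\pi s/4)^{m/2}/\Gamma(m/2+1)$, and for $s<0$ it is zero. We obtain the following values.

| | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ |
|---|---|---|---|---|---|
| $\alpha=0.05$ | 0 | 0 | 0.0306 | 0.0383 | 0.0404 |
| $\alpha=0.10$ | 0 | 0.0992 | 0.1030 | 0.0999 | 0.0978 |

The direction of the test matters: for $m=1$, the probability $P(\mathcal I_n<-z_{0.95})$ tends to about $0.092$.

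## 5 Proofs

### 5.1 Proof of Theorem 1

We refine the example of HS, whose curves lie on orthogonal lines through the origin. Let $\lambda_k$ be the positive eigenvalues of $\Sigma$, with orthonormal eigenfunctions $e_k$.

Put $\varepsilon_n'=\max\{\sqrt{\varepsilon_n},n^{-1/4}\}$. Choose $n_1<n_2<\dots$ with $\varepsilon'_n\le2^{-j-1}$ for $n\ge n_j$. Splitting the mass $2^{-j}$ into $n_j$ equal atoms, for each $j\ge1$, gives a probability vector $(p_l)$ with
$$\sum_{l:\,p_l\le1/n}p_l\ge\varepsilon_n',\qquad n\ge n_1.\tag{2}$$

Choose distinct $\theta_1,\dots,\theta_m$ with $\sum\nu_j\theta_j=0$ and $\theta_j^2\le\min\{1/4,\lambda_1/2\}$. Let $\eta\in(0,1]$ be a lower bound for their mutual distances. Set
$$\nu=\sum_j\nu_j,\qquad \omega_k=\frac{2^{-k}\min\{\lambda_k,1\}}{100},\qquad \omega=\sum_k\omega_k,\qquad r_k=\frac{\min\{\eta,\sqrt{\lambda_k}\}}{16}.$$
Split $\{2,3,\dots\}$ into $\nu$ infinite sequences, and assign $\nu_j$ of them to the label $j$. The law of $X$ is a mixture of uniform distributions on the following segments.

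- If $k$ is the $l$-th member of a sequence with label $j$, each of the two segments $\theta_je_1\pm r_k[3,4]e_k$ has mass $(1-\omega)p_l/(2\nu)$. The segments with label $j$ form the $j$-th *star*.
- For $k\ge1$, each of the two *outer* segments $\pm R_k[3,4]e_k$ has mass $\omega_k/2$.

This law is centered, and its covariance is diagonal in $(e_k)$. The stars contribute at most $\lambda_k/2$ to the variance in direction $e_k$. We choose $R_k$ so that this variance equals $\lambda_k$, which forces $R_k^2\ge\lambda_k/(32\omega_k)>4$. Assumption 1(a) holds because a sphere meets a segment in at most two points.

The $k$-th coordinate shows that the length of a segment in direction $e_k$ is smaller than its distance to any other segment. Call an observation *lone* if no other observation lies on its segment. An observation that is not lone has its nearest neighbor on its own segment. Such observations contribute at most two to any in-degree.

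A star has diameter at most $\eta/2$, and its distance to the rest of the support is at least $\eta$. Call the observation in star $j$ closest to $\theta_je_1$ its hub. By Pythagoras' theorem, the hub is the nearest neighbor of every lone observation in the star, except possibly the at most two on the hub's own axis. The expected number of lone observations on outer segments is at most $\sum_k\min\{2,n\omega_k\}=O(\log n)$.

Let $K_{j,n}$ count the lone observations in star $j$. We have shown that the hubs have in-degrees $K_{j,n}+O_P(\log n)$, and that all other in-degrees are uniformly $O_P(\log n)$. Moreover $EK_{j,n}=\nu_j\Theta_n$, where by (2), for $n\ge n_1$,
$$\Theta_n=\frac{n(1-\omega)}{\nu}\sum_lp_l\Big(1-\frac{(1-\omega)p_l}{2\nu}\Big)^{n-1}\ge\frac{n\varepsilon_n'}{4\nu}.$$
Changing one observation changes $K_{j,n}$ by at most two. The Efron–Stein inequality gives $\operatorname{Var}K_{j,n}\le2n=o(\Theta_n^2)$, which completes the proof. ∎

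### 5.2 Proof of Theorem 2 and Corollary 1

We condition on the graph and write $L_i=L_{i,n}$ and $D=D_n$. Since $\sum L_i=n$ and $0\le f_n\le n$,
$$n/2\le\tfrac12\sum L_i^2\le D\le\sum L_i^2.\tag{3}$$
The variables $U_i=F(Y_i)$ are independent and uniform. Consider the Hoeffding decomposition
$$\min\{u,v\}=\tfrac13+g(u)+g(v)+h(u,v),\qquad g(u)=\tfrac16-\tfrac12(1-u)^2 .$$
The functions $g$ and $h$ are Lipschitz, $h$ is symmetric, and $\int_0^1h(u,v)\,dv=0$. We have $Eg(U_1)^2=1/45$ and $Eh(U_1,U_2)^2=1/18-2/45=1/90$. Also, $\sqrt{45}\,g(U_i)$ has the law of $\xi_i$. Define
$$A(u_1,\dots,u_n)=\sum_i(L_i-1)g(u_i)+\sum_ih(u_i,u_{N(i)}).$$
By orthogonality, $A(U)$ is centered with variance $D/45$.

**Lemma 1.** *For $n\ge n_0$ we have $|45nW_n/D-1|\le Cn^{-1/2}$ and $\|\mathcal I_n-\sqrt{45/D}\,A(U)\|_2\le Cn^{-1/2}$.*

*Proof.* Let $\widehat U_i=F_n(Y_i)$, so that $E(\widehat U_i-U_i)^2\le C/n$. We have
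$$n(\widehat Q_n-\tfrac13)=A(\widehat U)+2\sum_ig(i/n),$$
and the last sum is bounded.

The differences $g(\widehat U_i)-g(U_i)$ are exchangeable with second moments at most $C/n$, and the weights $L_i-1$ sum to zero. Their weighted sum therefore has second moment at most $CD/n$.

Next let $\Delta_{ij}=h(\widehat U_i,\widehat U_j)-h(U_i,U_j)$, so that $E\Delta_{ij}^2\le C/n$. The sum $\sum_{i\ne j}h(\widehat U_i,\widehat U_j)$ is deterministic, and it is $O(n)$ because $h$ is Lipschitz with integral zero. The sum $\sum_{i\ne j}h(U_i,U_j)$ has second moment $O(n^2)$. Expanding the square gives
$$O(n^2)=E\Big(\sum_{i\ne j}\Delta_{ij}\Big)^2=n(n-1)(n-2)(n-3)\,E\Delta_{12}\Delta_{34}+O(n^2).$$
Hence $|E\Delta_{12}\Delta_{34}|\le Cn^{-2}$. At most $\sum(1+L_i)^2\le8D$ ordered pairs of arrows share a vertex, so $E(\sum_i\Delta_{i,N(i)})^2\le CD/n$.

Altogether, $\|n(\widehat Q_n-\frac13)-A(U)\|_2\le C\sqrt{D/n}$. Comparing standard deviations gives the first claim. The second follows from $\mathcal I_n=n(\widehat Q_n-\frac13)/\sqrt{nW_n}$. ∎

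**Lemma 2** (Ross, 2011, Theorem 3.6). *Let $\zeta_1,\dots,\zeta_M$ be centered with finite fourth moments and a dependency graph of maximal degree less than $K$. If $s^2=\operatorname{Var}\sum\zeta_i>0$, then*
$$d_W\Big(\sum\zeta_i,\,sZ\Big)\le C\Big\{\frac{K^2}{s^2}\sum E|\zeta_i|^3+\frac{K^{3/2}}{s}\Big(\sum E\zeta_i^4\Big)^{1/2}\Big\}.$$

*Proof of Theorem 2.* Let $\ell=n^{1/5}$ and $B=\{i:L_i>\ell\}$. Split $\sqrt{45/D}\,A(U)$ into three orthogonal parts. The part $A_1$ contains the $g$-terms with $i\in B$, the part $A_2$ contains the $h$-terms whose arrow meets $B$, and $A_3$ contains the rest.

The variable $A_1$ has the law of $\sum c_i(\mathcal G_n)\xi_i$ and is independent of $A_3$. At most $\sum_{i\in B}(L_i+1)\le4D/\ell$ arrows meet $B$, so $EA_2^2\le4/\ell$.

In $A_3$, write $(L_i-1)g(U_i)$ as $|L_i-1|$ copies of $\pm g(U_i)$. Then $A_3$ is a sum of, say, $M$ centered terms bounded by $C/\sqrt D$. Their dependency graph has degrees at most $C\ell$, and $s^2=\operatorname{Var}A_3\ge M/(2D)$. Lemma 2 gives
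$$d_W(A_3,sZ)\le C\ell^2/\sqrt D,$$
which is trivially true if $M=0$.

Finally, $1-\sum c_i(\mathcal G_n)^2=s^2+EA_2^2$. Dropping $A_2$ and adjusting the Gaussian variance thus each cost at most $2\ell^{-1/2}$. By Lemma 1 and (3), the total error is at most $C(n^{-1/2}+\ell^{-1/2}+\ell^2n^{-1/2})\le Cn^{-1/10}$. ∎

*Proof of Corollary 1.* By (3), the stated condition is equivalent to $\max_ic_i(\mathcal G_n)\to0$ in probability. Sufficiency follows from Theorem 2 and Lyapunov's theorem.

For necessity, note that $E\xi_1^3=-2\sqrt5/7$ and $E\xi_1^4=15/7$. Hence $ES_c^4\le3$ and $ES_c^3=-\frac{2\sqrt5}7\sum c_i^3$. If the mixture $S_{c(\mathcal G_n)}$ tends to $N(0,1)$, uniform integrability gives $E\sum c_i(\mathcal G_n)^3\to0$.

In the setting of Theorem 1, the vertices other than the $m$ hubs contribute $O_P(n\log n)=o_P(\Theta_n^2)$ to $D_n$. The weights of the hubs therefore tend to $\nu_j/(\sum_l\nu_l^2)^{1/2}$, and Theorem 2 gives the limit. ∎

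### 5.3 Proof of Theorem 3

(i) Let $\epsilon=0.004\,n^{-1/20}$. Since $z_{0.95}>1.644$, we have $z_{1-\alpha}-\epsilon\ge1.64$. Apply Theorem 2 to a $1/\epsilon$-Lipschitz function lying between the indicators of $(z_{1-\alpha},\infty)$ and $(z_{1-\alpha}-\epsilon,\infty)$. With Theorem 4 this gives
$$P(\mathcal I_n>z_{1-\alpha}\mid\mathcal G_n)\le\bar\Phi(z_{1-\alpha}-\epsilon)+Cn^{-1/10}/\epsilon\le\alpha+Cn^{-1/20}.$$

(ii) The first claim of Lemma 1 concerns only the graph, so it also holds under the alternative. With (1) and (3) it gives $W_n=o_P(n)$. The claim follows because $\widehat T_n\to T(X,Y)>0$ in probability.

(iii) Take $m=3$ in Section 4. The limit is $\frac\pi6(1-2z_{0.9}/\sqrt{15})^{3/2}=0.1029\ldots$ ∎

### 5.4 Proof of Theorem 4

By the central limit theorem, $S_c$ is a weak limit of sums of the same form without a Gaussian part. It therefore suffices to consider
$$S=\sum_{i=1}^mc_i\xi_i,\qquad c_1\ge\dots\ge c_m>0,\qquad\sum c_i^2=1 .$$
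Put $t_0=1.64$ and $b=\sqrt5/2$, so that $\xi_i\le b$. Let $\phi$ be the standard normal density. We use the values $\bar\Phi(t_0)=0.0505025\ldots$ and $\phi(t_0)=0.10396\ldots$

Lemma 3 provides an induction step that leaves only $t$ near $t_0$ to be treated. For such $t$, Lemma 4 covers the case of small weights and Proposition 1 covers the rest.

**Lemma 3.** *Let $0<c<1$, and suppose that $t\ge t_0+bc$ or $t\ge2$. Then $A=(t-c\xi_1)/\sqrt{1-c^2}$ satisfies $A\ge t_0$ and $E\bar\Phi(A)\le\bar\Phi(t)$.*

*Proof.* In the first case $A\ge t-bc\ge t_0$. In the second, $A\ge\sqrt{t^2-b^2}>t_0$ by the Cauchy–Schwarz inequality. The hypothesis persists when $c$ decreases, and equality holds at $c=0$. It thus suffices to show that the derivative in $c$ is nonpositive.

Put $s=\sqrt{1-c^2}$ and regard $A$ as a function of $V_1=v$. Then $\partial_cA=-\xi_1/s+cA/s^2$ and $\partial_vA=6bcv/s$. Two integrations by parts give
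$$\frac{d}{dc}E\bar\Phi(A)=-\frac c{s^2}\int_0^1\Big(1-\frac{15}2v^2(1-v^2)\Big)A\phi(A)\,dv=-\frac{6bc^2}{s^3}\int_0^1K(v)\phi''(A)\,dv,$$
where $K(v)=v^2(1-v^2)(1-\frac32v^2)$.

Let $v_0=\sqrt{2/3}$. On $(0,v_0)$ the function $K$ is positive, with integral $\frac2{21}v_0^3>0.05$. On $(v_0,1)$ it is negative, with integral $\frac1{21}-\frac2{21}v_0^3>-0.005$.

The function $\phi''$ increases on $[t_0,\sqrt3]$ and then decreases, and $\phi''(\sqrt3)<2\phi''(t_0)$. Hence $0<\phi''(x')\le2\phi''(x)$ whenever $t_0\le x\le x'$. Since $A$ increases with $v$, the last integral is at least $\phi''(A(v_0))(0.025-0.01)>0$. ∎

For complex $z$, let $\psi(z)=\int_0^1e^{-zv^2}dv$. In the double integral for $\psi(z)^2$, substitute the larger variable $x$ and the ratio $y$ of the smaller to the larger. This yields
$$\psi(z)^2=\int_0^1\!\!\int_0^12xe^{-zx^2(1+y^2)}dx\,dy=\frac{\pi}{4z}\big(1-q(z)\big),\qquad q(z)=\frac4\pi\int_0^1\frac{e^{-z(1+y^2)}}{1+y^2}\,dy.\tag{4}$$
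For $w\ge0$ and real $u$ we have $|q(w+iu)|\le q(w)\le1$.

**Lemma 4.** *If $c_1\le0.24$ and $t_0\le t\le1.91$, then $P(S>t)\le\bar\Phi(t)$.*

*Proof.* Let $\chi$ be the characteristic function of $\xi_1$, and put $\gamma=-E\xi_1^3/6=\sqrt5/21$. We have
$$E\xi_1^4=\frac{15}7,\qquad E\xi_1^5=-\frac{100\sqrt5}{77},\qquad E\xi_1^6=\frac{6625}{1001},\qquad|\xi_1|\le\sqrt5.$$
For $0\le x\le1$, Taylor's formula gives
$$\operatorname{Re}\chi(x)\in1-\tfrac{x^2}2+\tfrac{5x^4}{56}-[0,\,0.01]x^6,\qquad\operatorname{Im}\chi(x)\in\gamma x^3-[0.021,\,0.028]x^5 .$$
Comparison with the series of $e^{-x^2/2}$ shows that
$$0.014x^4\le e^{-x^2/2}-\operatorname{Re}\chi(x)\le x^4/28,\qquad|\operatorname{Im}\chi(x)-\gamma x^3e^{-x^2/2}|\le0.033x^5 .$$
We also have $\gamma^2<0.012$, $e^{-x^2/2}+\operatorname{Re}\chi(x)\ge1$ and $|e^{i\theta}-1-i\theta|\le\theta^2/2$. It follows that
$$|\chi(x)|\le e^{-x^2/2},\qquad|\chi(x)-e^{-x^2/2+i\gamma x^3}|\le0.055x^4,\qquad0\le x\le1.\tag{5}$$

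Let $\beta=\sum c_i^3$. Then $c_1^3\le\beta\le c_1$ and $\sum c_i^4\le c_1\beta$. Let $f$ be the characteristic function of $S$. By Fourier inversion,
$$|P(S>t)-\bar\Phi(t)+\gamma\beta\phi''(t)|\le\frac1\pi\int_0^\infty\big|f(u)-e^{-u^2/2}(1+i\gamma\beta u^3)\big|\frac{du}u.\tag{6}$$
By (5) and telescoping of the product, the range $u\le1/c_1$ contributes at most
$$\frac1\pi\int_0^\infty\Big(0.055c_1\beta u^3e^{-(1-c_1^2)u^2/2}+\frac{\gamma^2\beta^2}2u^5e^{-u^2/2}\Big)du\le\frac{c_1\beta}\pi\Big(\frac{0.11}{(1-c_1^2)^2}+4\gamma^2\Big)\le0.013\beta .$$

By (4), $|\chi(x)|^2=|\psi(3bix)|^2\le0.47/x$ for $x>0$. The function $x^{-2}\log(x/0.47)$ is decreasing and smaller than one on $[1,\infty)$. Together with (5), this gives $|\chi(x)|^2\le(0.47/x_1)^{x^2/x_1^2}$ whenever $0\le x\le x_1$ and $x_1\ge1$. Consequently
$$|f(u)|\le\big(0.47/(c_1u)\big)^{1/(2c_1^2)},\qquad u\ge1/c_1 .$$
This range therefore contributes to (6) at most
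$$\frac\beta\pi\Big\{\frac2{c_1}\,0.47^{1/(2c_1^2)}+e^{-1/(2c_1^2)}\Big(\frac{1+\gamma}{c_1}+\gamma c_1\Big)\Big\}\le0.0041\beta ,$$
since the expression in braces increases on $(0,0.24]$. Finally, $\phi''\ge0.17$ on $[t_0,1.91]$. So $\gamma\beta\phi''(t)\ge0.018\beta$, which exceeds the total error $0.0171\beta$. ∎

We now prepare the exponential tilt. Let
$$M(z)=Ee^{z(1/3-V_1^2)}=e^{z/3}\psi(z),\qquad\kappa(w)=\log M(w).$$
For $w>0$, let $E_w$ refer to independent $V,V'$ with density $e^{-wv^2}/\psi(w)$ on $[0,1]$. Put $\Delta=V^2-V'^2$, so that $E_w\Delta^2=2\kappa''(w)$. Define
$$\rho_w(u)=\frac{|\psi(w+iu)|^2}{\psi(w)^2}=E_w\cos(u\Delta),\qquad\delta(w)=\frac{E_w\Delta^4}{E_w\Delta^2},\qquad r(w)=\frac{1+q(w)}{1-q(w)}=\frac{\pi}{2w\psi(w)^2}-1 .$$
The inequality $\cos x\le1-x^2/2+x^4/24$ and formula (4) give
$$\rho_w(u)\le1-\kappa''(w)u^2\Big(1-\frac{\delta(w)u^2}{12}\Big),\qquad\rho_w(u)\le\frac{w\,r(w)}{\sqrt{w^2+u^2}}.\tag{7}$$
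These quantities are easy to evaluate. With $\mu_j=E_wV^{2j}$, integration by parts gives
$$e^w\psi(w)=\sum_{j\ge0}\frac{(2w)^j}{(2j+1)!!},\qquad2w\mu_{j+1}=(2j+1)\mu_j-\frac{e^{-w}}{\psi(w)}.\tag{8}$$
Moreover $\kappa'=\frac13-\mu_1$, $\kappa''=\mu_2-\mu_1^2$ and $\delta=(\mu_4-4\mu_1\mu_3+3\mu_2^2)/\kappa''$.

**Lemma 5.** *Let $0<w\le1.4$ and $s(w)=\frac4{45}(1-0.225w)$, so that $s(w)\ge0.06$. Then, for all real $u$,*
$$\kappa(w)\le\frac{2w^2}{45}\Big(1-\frac{4w}{63}-\frac{w^2}{360}\Big),\qquad\kappa''(w)\ge s(w),\qquad\rho_w(u)\le\big(1+2s(w)u^2\big)^{-1/2}.$$

*Proof.* By (8), the function $k=\kappa'\ge0$ satisfies $k(0)=0$ and
$$k'+\frac{3k}{2w}+\frac k3+k^2=\frac29.\tag{9}$$
Let $\bar k=\frac4{45}wP(w)$ with $P(w)=1-\frac{2w}{21}-\frac{w^2}{180}$. For $\bar k$, the left side of (9) equals $\frac29+\frac4{45}w^2R(w)$, where
$$R(w)=\frac4{45}P(w)^2-\frac{143}{2520}-\frac w{540}.$$
On $[0,1.4]$ the function $R$ decreases, and $R(1.4)>0.005$. Thus $e=\bar k-k$ satisfies $e'+(\frac3{2w}+\frac13+k+\bar k)e\ge0$ and $e(0)=0$. An integrating factor shows that $k\le\bar k$, and integration gives the first claim.

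Inserting $k\le\bar k$ into (9) yields
$$\kappa''(w)\ge\frac4{45}\Big(1-\frac{4w}{21}-w^2\Big(\frac1{60}+R(w)\Big)\Big).$$
On $[0,1.4]$ we have $P^2\le1-4w/21$, and so $w(\frac1{60}+R)\le w(0.0489-0.0187w)\le0.032$. The second claim follows because $\frac4{21}+0.032<0.225$.

For the third claim we first show that $\delta(w)\le3/5$. In the coordinates of (4), $|\Delta|=x^2(1-y^2)$, so $\Delta^4\le x^4\Delta^2$. For fixed $y$ it is therefore enough that
$$\int_0^1(x^4-\tfrac35)\,x^5e^{-ax^2}dx\le0\qquad\text{for } a\ge0.$$
This holds because the integral vanishes for $a=0$, the integrand changes sign once from negative to positive, and $e^{-ax^2}$ decreases.

Suppose that $u^2\le8$. The function
$$\Omega(x)=\frac{1-(1+2x)^{-1/2}}x=\int_0^1(1+2x\theta)^{-3/2}d\theta$$
is convex and decreasing, with $\Omega(0)=1$ and $\Omega(0.48)<0.6$. Hence $\Omega(s(w)u^2)\le\Omega(0.06u^2)\le1-u^2/20$. The first bound in (7) now gives the claim.

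Suppose that $u^2\ge8$. Since $\kappa(w)\ge0.03w^2$,
$$w\,r(w)\le\frac\pi2e^{2w/3-0.06w^2}-w\le1.571+0.415w\le\sqrt{3+w^2}.$$
The middle inequality holds at $0$ and $1.4$, and its left side is convex. The last one is the Cauchy–Schwarz inequality. By (7), $\rho_w(u)^2\le(w^2+3)/(w^2+u^2)$. It remains to check that $2s(w)(w^2+3)\le1-3/u^2$. The left side is convex on $[0,1.4]$ and below $0.61$ at both ends, while the right side is at least $5/8$. ∎

For $w>0$ and $p\ge2$, define
$$J(w,p)=\frac1{2\pi}\int_{\mathbb R}\frac{|M(w+iwy)|^p}{\sqrt{1+y^2}}\,dy,\qquad\tau(w,p)=w\sqrt{\frac{4p}{45}},$$
$$\Lambda(w,p)=\log J(w,p)-t_0\tau(w,p)-\log\bar\Phi(t_0).$$
We will take the Hölder exponents from a connected nonincreasing curve $\mathcal C$ in the $(w,p)$-plane. It consists of:

- the arc $p=\frac{45}4\big(\frac{2.06}w+\frac18\big)^2$, $0<w\le1.4$, which ends at $p=28.67\ldots$;
- horizontal segments at heights $28,20,14,10,6,4,2$ over the successive intervals with endpoints $1.4,\ 1.65,\ 2,\ 2.4,\ 3.1,\ 4.4,\ 7,\ \infty$;
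- the vertical segments that join consecutive pieces.

**Proposition 1.** *On $\mathcal C$ we have $\tau\ge2.06+\min\{0.18,\,w/12\}$ and $\Lambda\le0.0009$. At points of $\mathcal C$ with $w>1.4$ we have $\Lambda\le-0.018$.*

*Proof.* On the arc, $\tau=2.06+w/8$. Elsewhere it suffices to check the bound on $\tau$ at the left ends of the horizontal segments. There $\tau$ is at least $2.20,\ 2.20,\ 2.23,\ 2.26,\ 2.26,\ 2.62,\ 2.95$, respectively. We bound $\Lambda$ in three steps.

*Step 1: the arc.* Write $s=s(w)$ and
$$a=sw^2(p-3)=(1-0.225w)\big(\tau^2-\tfrac4{15}w^2\big).$$
Let $g_1(y)=(1+2sw^2y^2)^{-p/4}$ and $g_2(y)=e^{-ay^2/2}$. Watson's (1959) inequality $\Gamma(x+1)/\Gamma(x+\frac12)\ge\sqrt{x+1/4}$, valid for $x\ge0$, gives
$$\int g_1=\sqrt{\frac{\pi}{2sw^2}}\;\frac{\Gamma(p/4-1/2)}{\Gamma(p/4)}\le\int g_2 .$$
Since $\log(g_1/g_2)$ is convex in $y^2$ and vanishes at zero, $g_1-g_2$ changes sign once on $(0,\infty)$, from negative to positive. The inequality therefore persists with the decreasing weight $(1+y^2)^{-1/2}$. By Lemma 5,
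$$J(w,p)\le\frac{e^{p\kappa(w)}}{2\pi}I(a),\qquad I(a)=\int_{\mathbb R}\frac{e^{-ay^2/2}}{\sqrt{1+y^2}}\,dy=e^{a/4}K_0(a/4),$$
where $K_\nu$ denotes the modified Bessel function.

After the substitution $|y|=e^x$, the integrand of $I$ is log-concave in $(\log a,x)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\log I$ is concave in $\log a$. Its tangent at $a=4$ gives
$$\log I(a)\le1+\log K_0(1)-\vartheta\log(a/4),\qquad\vartheta=K_1(1)/K_0(1)-1=0.42962\ldots$$
Here $K_0(1)=0.421024\ldots$ and $K_1(1)=0.601907\ldots$

Now insert the bound on $\kappa$ from Lemma 5 and $\tau=2.06+w/8$, and discard the negative terms of degree three and four. We obtain
$$\Lambda\le0.0262-0.0822w-0.0144w^2-\vartheta\log\frac{(1-0.225w)(4.2436+0.515w-0.2511w^2)}4 .$$
On $[0,1.4]$, the second derivative of the right side is at least $\vartheta(0.225^2+0.5/4.51)-0.0288>0$. Its values at $0$ and $1.4$ are below $0.00081$ and $-0.002$, respectively. Hence $\Lambda\le0.0009$ on the arc.

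*Step 2: reduction to the corners.* By Hölder's inequality and the concavity of $\sqrt p$, the function $\Lambda$ is convex in $p$.

For even $p$ it is also convex in $w$. Indeed, $2\pi J(w,p)=\int|G(w+iu)|\,du$ with $G(z)=M(z)^p/z$. The function $G$ is holomorphic for $\operatorname{Re}z>0$, and by (4) it is $O(|z|^{-2})$ on each closed vertical strip there. Apply Hadamard's three lines theorem to $z\mapsto\int G(z+iu)\theta(u)\,du$ and take the supremum over measurable $\theta$ with $|\theta|\le1$. This shows that $\log J$ is convex in $w$.

It remains to bound $\Lambda$ at the endpoints of the horizontal segments and on the final half-line.

*Step 3: the corners.* For even $p$, the function $f(y)=\rho_w(wy)^{p/2}(1+y^2)^{-1/2}$ is a product of real characteristic functions and is $O(y^{-2})$. Its Fourier transform is nonnegative, so Poisson summation gives $\int f\le\frac12\sum_{j\in\mathbb Z}f(j/2)$. Using the second bound in (7) for $|j|\ge3$, we get
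$$J(w,p)\le\frac{e^{p\kappa(w)}}{4\pi}\Big\{1+\frac4{\sqrt5}\,\rho_w(w/2)^{p/2}+\sqrt2\,\rho_w(w)^{p/2}+B_p\,r(w)^{p/2}\Big\},\tag{10}$$
where $B_p=2\sum_{j\ge3}(1+j^2/4)^{-(p+2)/4}$. Summation gives
$$B_{28}<0.000303,\quad B_{20}<0.0034,\quad B_{14}<0.0222,\quad B_{10}<0.0834,\quad B_6<0.362 .$$

In the table, the columns for $\kappa,\kappa'',\delta,r$ come from (8). The next two come from the first bound in (7), and the last one from (10). The entries for $\kappa''$ are lower bounds, and all others are upper bounds.

| $w$ | $\kappa$ | $\kappa''$ | $\delta$ | $r$ | $\rho_w(w/2)$ | $\rho_w(w)$ | $\Lambda(w,p)$ |
|---|---|---|---|---|---|---|---|
| 1.4 | 0.07865 | 0.0620 | 0.42 | 1.438 | 0.9702 | 0.887 | $-0.054\ (p=28)$ |
| 1.65 | 0.10704 | 0.0573 | 0.41 | 1.309 | 0.9620 | 0.859 | $-0.018\ (p=28)$, $-0.066\ (p=20)$ |
| 2 | 0.15275 | 0.0510 | 0.39 | 1.196 | 0.9507 | 0.823 | $-0.029\ (p=20)$, $-0.073\ (p=14)$ |
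| 2.4 | 0.21262 | 0.0445 | 0.37 | 1.119 | 0.9388 | 0.790 | $-0.054\ (p=14)$, $-0.069\ (p=10)$ |
| 3.1 | 0.33400 | 0.0348 | 0.34 | 1.053 | 0.9221 | 0.757 | $-0.022\ (p=10)$, $-0.018\ (p=6)$ |

For $w\ge4.4$ we have $q(w)\le2e^{-w}/\sqrt{\pi w}<0.007$. By (4),
$$J(w,p)\le C_p\,e^{pw/3}\Big(\frac{1.007\,\pi}{4w}\Big)^{p/2},\qquad C_6=\frac14,\quad C_4=\frac1\pi,\quad C_2=\frac12 .$$
This gives
$$\Lambda(4.4,6)\le-0.018,\quad\Lambda(4.4,4)\le-0.027,\quad\Lambda(7,4)\le-0.031,\quad\Lambda(7,2)\le-0.061 .$$
For $p=2$ the resulting bound on $\Lambda$ decreases in $w$, because $2/3<t_0\sqrt{8/45}$. ∎

*Proof of Theorem 4.* We use induction on $m$, simultaneously for all $t\ge t_0$. For $m=1$ we have $S\le b<t_0$, so let $m\ge2$.

Suppose that $t\ge t_0+bc_m$ or $t\ge2$. Condition on $\xi_m$ and apply the induction hypothesis to the normalized sum of the other terms. Lemma 3 then gives the claim. We may therefore assume that
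$$0\le\epsilon:=t-t_0<\min\{0.36,\ bc_m\}.$$
If $c_1\le0.24$, then $t<1.91$ and Lemma 4 applies. So assume that $c_1>0.24$.

For $\tau>0$ put $w_i=3b\tau c_i$, and consider exponents $p_i$ with $(w_i,p_i)\in\mathcal C$. As $\tau$ runs through $(0,\infty)$, the sum $\sum1/p_i$ increases from $0$ to $m/2\ge1$. The vertical segments of $\mathcal C$ fill its jumps. Hence we can choose $\tau$ and the $p_i$ so that $\sum1/p_i=1$.

Write $\tau_i=\tau(w_i,p_i)$. Then $\tau^2=\frac4{45}\sum w_i^2=\sum\tau_i^2/p_i$, and Jensen's inequality gives
$$\tau\ge\sum\tau_i/p_i\ge2.06.\tag{11}$$
In particular, $w_i\ge6bc_m\ge6\epsilon$ for all $i$. Proposition 1 and (11) now give $\tau\ge2.06+\epsilon/2$. The hazard rate $\phi/\bar\Phi$ is below $2.06$ at $t_0$ and has derivative at most one. Therefore
$$\log\bar\Phi(t)\ge\log\bar\Phi(t_0)-2.06\,\epsilon-\epsilon^2/2\ge\log\bar\Phi(t_0)-\tau\epsilon.\tag{12}$$

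We have $\tau S=\sum w_i(\frac13-V_i^2)$. The function $x\mapsto e^xP(\tau S>x)$ is continuous and integrable. Its Fourier transform is $\prod_jM(w_j+iw_jy)/(1+iy)$, which is integrable by (4). Fourier inversion and Hölder's inequality yield
$$P(S>t)\le e^{-\tau t}\prod_iJ(w_i,p_i)^{1/p_i}.$$
Combining this with (11) and (12), we obtain
$$\log\frac{P(S>t)}{\bar\Phi(t)}\le\sum_i\frac{\Lambda(w_i,p_i)}{p_i}.$$
Finally, $w_1>3b\cdot2.06\cdot0.24>1.65$, so $p_1\le20$. By Proposition 1, the right side is at most
$$-\frac{0.018}{20}+\frac{19}{20}\cdot0.0009<0 .\qquad∎$$
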